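# Opinion dynamics with fading collective memory: A society that forgets the news and keeps the division

Claude

*Autonomous unpublished manuscript*

## Abstract

Boschi, Cammarota and Kühn introduced a society whose couplings record past agreement, and asked whether news can shape it irremediably. We study this question for a general decreasing forgetting curve $K$ of the individuals. We take infinitely many strongly coupled agents with a long memory time $1/\gamma$, exposed to one strong campaign whose length lies between $\mathrm{const}/\gamma$ and $e^{c/\gamma}$.

Suppose $K(t)=O(1/(t\log^{1+a}t))$ for some $a>0$. We prove that, as $\gamma\to0$, the overlap with the news follows a pure exponential of lifetime $e^{\Theta(1/\gamma)}$, whatever the shape of $K$. The convergence is uniform over all times after a transient. The society nevertheless stays divided into two hostile camps forever, while their membership is renewed. If instead $K$ is not integrable and satisfies a mild growth condition, and its weights are normalized, the news itself is kept forever. For curves $t^{-\alpha}(\log t)^{-b}$ the two cases are exhaustive.

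For the original exponential curve we also prove that every bounded news history of finite duration is forgotten, for all parameters, at a rate independent of the number of agents.

**Keywords:** Opinion dynamics, Collective memory, Hebbian couplings, Metastability, Long memory

## 1. Introduction

Groups are often said to remember better than their members [3]. Empirically, individual forgetting is well fitted by power laws [4], while collective attention has been found to decay with an exponential tail [5]. A model in which collective memory emerges from individual memory should say how the two are related.

Such a model was proposed in [1]. Two agents attract or repel each other according to their recent agreement, so a piece of news writes Hopfield-like couplings into the society. Replacing the memory term by its noise average, [1] finds an overlap with the news that survives the removal of the signal. The sequel [2] computes a storage capacity with frozen couplings. Related equations for plastic neural networks go back to [6] and have been studied by dynamical mean-field theory [7, 8]. To our knowledge, the eventual fate of such a society, with both noise and plasticity left on, has not been determined.

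Without a signal, reversing one agent's opinion together with all her relations is an exact symmetry. As in Elitzur's theorem [9], this suggests that agents change sides one at a time, however large the society is. For Markov systems, rare transitions are described by Freidlin–Wentzell theory [10] and the pathwise approach to metastability [11]. From [12] we borrow the idea of proving an exponential law by driving two copies with the same noise.

Long memory takes the problem outside these theories. For chains with infinite memory, the standard criterion for forgetting is square summability of the variations [13]. For a kernel $t^{-\alpha}$ it requires $\alpha>3/2$. For attractive autoregressive chains with bi-Lipschitz response, it is also necessary for coupling arbitrary pasts to eventual agreement [14]. Suitably chosen slower kernels produce several stationary phases [15, 16]. In our setting there is a further difficulty: the kernel felt by an agent depends on time and is generated by the society itself.

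Two facts let us reach the border of integrability. First, a field $d$ changes the probability of switching sides by a factor of at most $e^{Cd/\gamma}$, even over very long time windows. Second, the society screens its own past. Once its members have been reshuffled, the pressures exerted by their old relations cancel, although each relation is still remembered.

Section 2 defines the model and Section 3 states the results. Sections 4–8 prove them, from the simplest scenario to the hardest. Two technical lemmas are proved in the appendices.

## 2. The model

There are $N$ agents, with preferences $u_i$ and expressed opinions $g(u_i)$, where $g=\mathrm{erf}$. They evolve by
$$du_i=\Big(-u_i+I_i+\sum_{j\ne i}J_{ij}\,g(u_j)\Big)dt+\sigma\,dB_i,\tag{1}$$
from independent $\mathcal N(0,\sigma^2/2)$ initial values. The forgetting curve $K$ is positive and $C^1$ on $[0,\infty)$, with $K'<0$. Writing $K_\gamma(s)=\gamma K(\gamma s)$, the couplings are
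$$J_{ij}(t)=\frac{J_0}N\int_0^t w(t,s)\,g(u_i(s))g(u_j(s))\,ds,\qquad w(t,s)=\frac{K_\gamma(t-s)}{\max\big(1,\int_0^{\gamma t}K\big)}.\tag{2}$$
The model of [1] is $K(t)=e^{-t}$. The denominator equals $1$ when $\int K=1$, and keeps the couplings bounded when $\int K=\infty$.

A *campaign* is a signal $I_i=I_0\xi_i$, with $\xi_i=\pm1$, applied during $[0,t_r]$. Its overlap with the society is $m_N(t)=N^{-1}\sum_i\xi_i\,g(u_i(t))$.

### 2.1. The large society

Replace $u_i$ by $\xi_iu_i$. The interaction is bounded and Lipschitz. Hence the usual coupling and Gronwall argument [17] shows that, on bounded time intervals, the agents converge as $N\to\infty$ to independent copies of
$$du=\Big(-u+I_0\mathbf 1_{t\le t_r}+\int_0^tk(t,s)\,x_s\,ds\Big)dt+\sigma\,dB,\tag{3}$$
$$x=g(u),\qquad k(t,s)=J_0\,w(t,s)\,q(t,s),\qquad q(t,s)=\mathbb E\,x_tx_s .$$
The overlap becomes $m(t)=\mathbb E\,x_t$.

Picard iteration in $q$ gives existence and uniqueness. The iteration preserves $q\ge0$. Indeed, if $k\ge0$ then $x_t$ is increasing in the noise and has nonnegative mean. Increasing functions of a Gaussian process with nonnegative covariances are nonnegatively correlated [18].

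Let $\eta$ be the stationary process $d\eta=-\eta\,dt+\sigma\,dB$ with $\eta_0=u_0$, and put $x=0$ at negative times. Then
$$u_t=\eta_t+H_t,\qquad H_t=f_t+\int_{-\infty}^t\kappa(t,r)\,x_r\,dr.\tag{4}$$
Here $\kappa(t,r)=\int_r^te^{-(t-s)}k(s,r)\,ds\ge0$, and $f$ is the filtered signal, which is at most $I_0e^{-(t-t_r)}$ after the campaign. We write $k_t,\kappa_t$ for the kernels at time $t$ as functions of the lag. Since $\kappa\ge0$, solutions of (4) with a given kernel are increasing in $\eta$, in $f$ and in the past.

### 2.2. Parameters and notation

Except in Theorem 1 we fix
$$0<\sigma\le1,\qquad J_0\ge6,\qquad I_0\ge2J_0 .$$
This includes the values $\sigma=0.1$, $J_0=6$, $I_0=50$ used in [1]. Set
$$F(v)=\mathbb E\,g(\eta_0+v)=\mathrm{erf}\frac{v}{\sqrt{1+\sigma^2}},\qquad G(v)=\sup_{H\ge J_0/2}g'(v+H).$$
Let $m_*$ be the largest root of $m=F(J_0m^3)$. This is the small-$\gamma$ value of the overlap predicted in [1]. Put $\beta=J_0m_*^2$. Direct evaluation gives
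$$m_*\ge F(J_0/2)\ge0.997,\qquad J_0\,\mathbb E\,G(\eta_0)\le0.06,\qquad \beta F'(0)>4.\tag{5}$$

We use the scales
$$W=1/\gamma,\qquad L=e^{\sqrt W},\qquad n=\lceil\log^2W\rceil,\qquad t_0=t_r+L .$$
From Section 5 on, the constants $c,C$ do not depend on $\gamma$ or $t_r$, and $\gamma$ is small. The symbol $O(\gamma^\infty)$ denotes a quantity smaller than every power of $\gamma$. An event is *negligible* if its probability is $O(e^{-cW^2})$.

We often use Gaussian concentration. If a functional of $B$ is $\lambda$-Lipschitz for the $L^2$ norm of an added drift, it deviates from its mean by $r$ with probability at most $2e^{-r^2/2\lambda^2}$.

## 3. Results overview

We consider three scenarios.

**1. The original model.** No news is kept forever, and a larger society does not help.

**Theorem 1.** *Let $K(t)=e^{-t}$, and let $J_0,\sigma,\gamma,I_0>0$ be arbitrary. There are $C,\lambda>0$, independent of $N$, with the following property. For every signal with $|I_i|\le I_0$ that vanishes after some time $t_r$, and every $\xi\in\{\pm1\}^N$,*
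$$\mathbb E\,m_N(t_r+t)^2\le 1/N+Ce^{-\lambda t}.$$

The other two scenarios concern the large society (3). Fix $A$ with $\int_0^AK\ge0.99$.

**2. Non-integrable forgetting.** The news is permanent.

**Theorem 2.** *Suppose that $\int_0^\infty K=\infty$ and $\int_0^{\log^2t}K=o\big(\int_0^tK\big)$ as $t\to\infty$. If $\gamma$ is small and $t_r\ge A/\gamma$, then $m(t)\ge0.99$ for all $t\ge t_r$.*

**3. Integrable forgetting.** This is our main result.

**Theorem 3.** *Suppose that $\int_0^\infty K=1$ and $K(t)=O\big(1/(t\log^{1+a}t)\big)$ for some $a>0$. There are $c,C>0$ such that the following holds as $\gamma\to0$, uniformly for $A/\gamma\le t_r\le e^{c/\gamma}$.*

*(i) The news is forgotten exponentially. There is a lifetime $\tau_*\in[e^{c/\gamma},e^{C/\gamma}]$ such that*
$$\sup_{t\ge t_0}\big|m(t)-m_*e^{-(t-t_0)/\tau_*}\big|\to0,\qquad \sup_{s\ge t_0,\ t\ge s+W}\big|q(t,s)-m_*^2e^{-(t-s)/\tau_*}\big|\to0 .$$

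*(ii) The division is permanent. Each agent has a sign $S_t=\pm1$ such that*
$$\sup_{t\ge t_0}\mathbb E\,|H_t-\beta m_*S_t|\to0 .$$
*The limiting couplings satisfy $NJ_{ij}(t)=\beta\,\xi_iS^i_t\,\xi_jS^j_t+o(1)$ in mean, uniformly in $t\ge t_0$.*

*(iii) The division is caused by the news. Without a campaign, $\sup_t\mathbb E\,H_t^2\le C\gamma$.*

Consider curves $K(t)\asymp t^{-\alpha}(\log t)^{-b}$, normalized to $\int K=1$ when they are integrable. Each satisfies the hypothesis of Theorem 2 or that of Theorem 3. In this family and this regime, a campaign is therefore remembered forever exactly when the forgetting curve is not integrable.

## 4. A finite society with exponential memory

*Proof of Theorem 1.* After $t_r$, the state $z=(u,J)$ is a Markov process with $|J_{kl}|\le J_0/N$. Let $P_t$ be its semigroup. Fix $i\ne j$ and put $\psi=g(u_i)g(u_j)$. Let $\Gamma$ reverse $u_i$ and the $i$th row and column of $J$. This map commutes with the dynamics, so $P_t\psi(\Gamma z)=-P_t\psi(z)$.

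The social field is bounded by $J_0$. By comparison with an Ornstein–Uhlenbeck process, the next zero $\vartheta$ of $u_i$ satisfies $\mathbb E\,e^{\lambda_0\vartheta}\le C(1+|u_i|)$ for some $\lambda_0>0$. Let $b(t)$ be the supremum of $|P_t\psi(z)|$ over states with $u_i=0$, and put $b(t)=1$ for $t<0$.

Start two copies from such a $z$ and from $\Gamma z$. As long as their preferences coincide, their drift vectors differ by at most $3J_0e^{-\gamma t}$ in Euclidean norm. Couple the paths maximally on successive unit intervals. By Girsanov's theorem, the $l$th interval fails with probability at most $\min(1-c,Ce^{-\gamma l})$. Hence the end $\nu$ of the first failed interval satisfies
$$\mathbb P(\nu<\infty)\le1-c',\qquad \mathbb P(\nu=l)\le Ce^{-\gamma l}.$$

After $\nu$, run the copies independently until the next zeros $\nu_1,\nu_2$ of their $i$th coordinates. Then
$$2|P_t\psi(z)|\le Ce^{-\gamma t}+\sum_{l=1,2}\mathbb E[b(t-\nu_l);\ \nu\le t].$$
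On $\{\nu<\infty\}$ the times $\nu_l$ have a uniformly bounded exponential moment. So $\mathbb E[e^{\lambda\nu_l};\nu<\infty]\le1-c'/2$ for some small $\lambda>0$, and this gives $b(t)\le Ce^{-\lambda t}$.

Waiting for the first zero of $u_i$ after $t_r$, we obtain $|\mathbb E\,\psi(t_r+t)|\le Ce^{-\lambda t}$. No constant depends on $N$. Expanding $m_N^2$ finishes the proof. ∎

## 5. Learning from a campaign

Let $t_1=\infty$ under the hypotheses of Theorem 2. Under those of Theorem 3, let $t_1=3e^{cW}$ with $c$ small.

**Lemma 1.** *With probability $1-o(1)$, $H_t\ge J_0/2$ for all $1\le t<t_1$. Moreover $m(t)\ge0.99$ for these $t$.*

*Proof.* Let $\mathcal G$ be the event that
$$\int_0^tw(t,s)\,[1-g(\eta_s+J_0/2)]\,ds\le0.01\quad\text{for all }t<t_1 .$$
The integral has mean at most $0.003$. It is $C\gamma$-Lipschitz in $t$, so it suffices to control it on a grid of spacing proportional to $W$. Since $w\le C\gamma$, a fixed deviation at one grid point has probability at most $e^{-c'W}$. This gives $\mathbb P(\mathcal G)\to1$ when $t_1$ is finite.

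Now let $t_1=\infty$, and let $\gamma t$ exceed a large constant. The lags below $W\log^2(\gamma t)$ then carry weight at most $0.001$. At larger lags $w\le\gamma/\log^2(\gamma t)$, by monotonicity. The deviation probability is thus at most $e^{-c'W\log^2(\gamma t)}$. Summing over the grid, again $\mathbb P(\mathcal G)\to1$.

On $[1,t_r]$ we have $H_t\ge(I_0-J_0)(1-e^{-1})>J_0/2$. Suppose that $m\ge0.99$ on $[1,t]$. Since $xx'\ge x+x'-1$, we have $q\ge0.98$ on $[1,t]^2$. On $\mathcal G$, after $t_r$ and as long as $H\ge J_0/2$,
$$\dot H+H=\int k-\int k\,(1-x)\ge J_0\big(0.98\cdot0.99-0.01-O(\gamma)\big)>J_0/2 .$$
So $H$ cannot cross $J_0/2$ on $\mathcal G$. It follows that $m(t)\ge0.997-2\mathbb P(\mathcal G^c)>0.99$. By continuity the assumption holds up to $t_1$. ∎

This proves Theorem 2. From now on $K$ is as in Theorem 3. We may assume $a\le1$, and we write $T(s)=\int_s^\infty K$.

*Proof of Theorem 3(iii).* Let $z(t)=\sup_{s\le t}\|H_s\|_2$. The correlations of $g(\eta)$ decay exponentially, so $\|k_t\|_1\le C(\gamma+z)$. Since $k\le C\gamma$, we also have $\|\int k\,g(\eta)\|_2\le C\sqrt\gamma$. Therefore $z\le C\sqrt\gamma+C(\gamma+z)z$. As $z$ is continuous and $z(0)=0$, it stays $O(\sqrt\gamma)$. ∎

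## 6. A lasting division

Let $\bar\kappa$ be the convolution of $K_\gamma$ with $e^{-s}$, and let $\varepsilon$ be a small constant. Call an equation of the form (4), with deterministic $\kappa$ and $f$, *admissible* if
$$0\le\kappa_t\le J_0\bar\kappa,\qquad\|\kappa_t-\beta K_\gamma\|_1+|f_t|\le\varepsilon .$$

Such an equation may be started from any *state*, meaning a past with values in $[-1,1]$ and an initial value $|\eta|\le W$. All estimates will be uniform in the equation and the state, so they apply conditionally at stopping times. Time horizons are at most $e^{CW}$. On such horizons, it is negligible that $|\eta|$ exceeds $W$ after time 1, or $2W$ before. The bound $2W$ would serve equally well, and we discard these events without comment.

Define the remembered opinion
$$y_t=\int_{-\infty}^tK_\gamma(t-r)\,x_r\,dr .$$
It is $C\gamma$-Lipschitz, and $|H-\beta y|\le\varepsilon$. The agent is *in the camp* $\pm$ when $\pm y\ge0.9$. Her sign $S_t$ is that of the last camp visited. A *change* is a jump of $S$.

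Divide time into *cells* of length $\varepsilon W$. Consider the functions $G(\pm\eta)$, $g(\eta+v)$ and $g'(\eta+v)$ for $|v|\le2J_0$. A cell is *clean* if all their averages over the cell are within $\varepsilon$ of their stationary means. Otherwise it is *bad*. An interval is clean if every cell it meets is clean. Fix $y_0\in(0,1/4)$ with $\beta F'(\beta y_0)\ge3$.

**Lemma 2.** *Let $M$ be large and $\varepsilon$ small. There is $c_1>0$ such that any $j$ given cells are all bad with probability at most $e^{-c_1jW}$. Every admissible equation has the following properties.*

*(a) If $\pm y_t\ge0.85$, then $\pm y\ge0.8$ and $\pm H\ge3J_0/4$ for as long as the cells are clean. After a clean time $MW$, one has $\pm y\ge0.99$.*

*(b) If $[t-MW,t+MW]$ is clean and $|y_t|\ge y_0$, a camp is visited during $[t,t+MW]$.*

*(c) Outside a negligible event, every clean interval of length $W^4/2$ contains a visit to a camp.*

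*(d) From any state, a prescribed camp is reached within time $MW$ with probability at least $e^{-CW}$.*

The proof is in Appendix A. It also shows that, over any union of clean cells with a sign chosen in each,
$$\int J_0\bar\kappa(t-r)\,G(\pm\eta_r)\,dr\le0.1,\tag{6}$$
and that the same holds with $K_\gamma$ in place of $\bar\kappa$.

**Lemma 3.** *The solution of (3) satisfies $\sup_{t\ge t_0}\|\kappa_t-\beta K_\gamma\|_1\to0$, and Theorem 3(ii) holds.*

*Proof.* Call a time $t\ge t_0$ *good* if, with probability $1-o(1)$, the interval $[t-L/4,t]$ is clean and $SH\ge J_0/2$ on it, where the sign $S$ is known at the left endpoint.

Fix a good $t$ and put $x^\circ=g(S\eta+\beta m_*)$. By Gaussian concentration we may add to this event that $K_\gamma*x^\circ=m_*+o(1)$ throughout the interval. Let $z_j$ be the essential supremum, on the event, of $|SH-\beta m_*|$ over $[t-L/4+j\sqrt L,\,t]$.

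For $j\ge1$, on that subinterval, $|Sx-x^\circ|\le G(S\eta)z_j$. By (5), for two of its times $r,r'$,
$$J_0\,|q(r,r')-m_*^2|\le0.12\,z_j+Ce^{-|r-r'|}+o(1).$$
Now write
$$S\!\int kx-\beta m_*=\int(k-\beta K_\gamma)Sx+\beta K_\gamma*(Sx-x^\circ)+\beta(K_\gamma*x^\circ-m_*).$$
Lags above $\sqrt L/2$ carry mass $o(1)$. With (6) we obtain $z_{j+1}\le z_j/4+o(1)$.

Hence $SH=\beta m_*+o(1)$ on $[t-L/8,t]$, and $\|\kappa_t-\beta K_\gamma\|_1=o(1)$. In particular $S=S_t$ on the event. Averaging the product $x^\circ_ix^\circ_j$ for two independent agents gives the stated form of the couplings.

Times in $[t_0,t_0+L]$ are good by Lemma 1. A later time $t$ is good by Lemma 2(a) and (c), provided the equation is admissible on $[t_0,t]$. The error at time $t$ is then $o(1)$, uniformly in $t$, and so is less than $\varepsilon/2$. By continuity, admissibility never fails. ∎

## 7. Changes of camp

In this section the equations are admissible with $\varepsilon/2$ in place of $\varepsilon$, so that small fields may be added. The next lemma bounds the relative effect of a field on a change. It is proved in Appendix B.

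**Lemma 4.** *Let $\Theta^-$ be the first time at which a solution has $y\le-0.89$. Add a constant $d>0$, with $d=o(1)$, to $f$. Let $\Theta^+$ be the first time at which the new solution, started from the same state, has $y\le-0.91$. For $MW\le t\le4L$,*
$$\mathbb P(\Theta^+\le t+MW)\ge\big(1-O(\gamma^\infty)\big)\,e^{-CWd}\;\mathbb P(\Theta^-\le t).$$

We now drive two solutions $u,u'$, possibly of different equations, with the same noise. A cell counts as bad if it is bad for either of them. A *disagreement* is a maximal interval on which $S\ne S'$. It is a *separation* if it is longer than $L$.

The *irregular intervals* are the disagreements, together with the intervals of length $W^4$ that begin at the starting time or at a bad cell. Let $\mathcal I$ be their union. By Lemma 2, the following hold outside a negligible event:

- Off $\mathcal I$, the two signs agree and $SH,\,SH'\ge3J_0/4$.
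- Every interval of length $L^2$ meets at most $CW$ irregular intervals. Indeed, it meets fewer than $2W$ bad cells, and successive changes of one solution are separated by a bad cell.

Let $\ell\ge L^3$, and let $\mu(s)$ bound the mass that the kernels put on lags above $s$. Suppose that, at all times considered,
$$|f_t-f'_t|+\|\kappa_t-\kappa'_t\|_1+2\mu(\ell/n^2)\le h,\qquad h=o(1).\tag{7}$$

Call $t$ *quiet* if two conditions hold. No separation meets $[t-\ell/2,t]$. Every irregular interval meeting $[t-\ell/2,t)$ ends before $t$ by at least $\sqrt L$ times its own length.

**Lemma 5.** *Let $t\ge3\ell/4$ be quiet, and let (7) hold from time $t-\ell/2$ on. Outside a negligible event, for all $t'\ge t$,*
$$|u_t-u'_t|\le2h+O(\gamma^\infty),\qquad\int_{-\infty}^t\kappa(t',r)\,|x_r-x'_r|\,dr\le2h+O(\gamma^\infty).$$
*With $K_\gamma(t'-r)$ in place of $\kappa(t',r)$, the integral is $o(1)$.*

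*Proof.* Put $\Delta=|u-u'|$. Off $\mathcal I$ we have $|x-x'|\le G(S\eta)\Delta$. Therefore
$$\Delta\le h+O(\gamma^\infty)+\mathcal A\Delta+2J_0\,\bar\kappa*\mathbf 1_{\mathcal I},$$
where the last two terms use only lags below $\ell/n^2$. The positive operator $\mathcal A$ has kernel at most $C\bar\kappa$. By (6), its norm on bounded functions is at most $0.1$.

Iterating $n$ times stays inside $[t-\ell/2,t]$ and gives
$$\Delta_t\le h/0.9+O(\gamma^\infty)+\sum_{j\le n}C^j(\bar\kappa^{*j}*\mathbf 1_{\mathcal I})(t),$$
with $\mathcal I$ restricted to that interval.

Let $\kappa^*(s)=\sup_{v\ge s}\bar\kappa(v)$. This function has bounded integral and is at most $C/s$. Also $\bar\kappa^{*j}(s)\le j\kappa^*(s/j)$. By quietness, the irregular intervals within distance $2L^2$ of $t$ contribute at most $CWj^2/\sqrt L$ to the convolution. The more distant ones have density at most $CW/L$, so they contribute at most $CWj^2/L$. Since $C^n\le L^{1/4}$, the sum is $O(\gamma^\infty)$.

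Inserting the same expansion into the two integrals gives the remaining claims. ∎

Thus two solutions that have long agreed differ only by a small field. The next lemma shows that they then change camp together.

**Lemma 6.** *Assume (7) from time $\ell/4$ on. In (a) and (b), the solutions start in the same camp, and $\Theta,\Theta'$ are the times of their first changes. In (b) and (c), assume $Wh\le1$.*

*(a) Up to a negligible term, $\mathbb P(\ell\le\Theta'\le2\ell\wedge\Theta)\le Ce^{CWh}\,\mathbb P(\Theta\le3\ell)$.*

*(b) $\mathbb P(\Theta\wedge\Theta'\ge\ell,\ |\Theta-\Theta'|>L)\le CWh+O(\gamma^\infty)$.*

*(c) Consider the event that a separation begins at some $t\in[\ell,\ell']$ and none meets $[t-\ell,t)$. Its probability is at most $\big(CWh+O(\gamma^\infty)\big)(1+\mathbb E\,\mathcal N)$, where $\mathcal N$ counts the changes of both solutions up to time $\ell'+4L$.*

*Proof.* Let $\vartheta_j$ be the first quiet cell endpoint in $[jL,(j+1)L]$, if there is one. Suppose a change occurs at a time $t\ge\ell$ in $[(j+1)L,(j+2)L)$. Suppose also that there is no change in $[t-L^2,t)$ and no separation meeting $[t-\ell,t)$. Then $\vartheta_j$ exists, because the bad cells spoil a total time of at most $CW^5\sqrt L$.

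Condition on the history at $\vartheta_j$, and say that the common sign is $+$. Put $d=3h+O(\gamma^\infty)$. Continue $u$ from $\vartheta_j$ with the extra fields $-d$ and $+d$. By Lemma 5, both $u$ and $u'$ lie between these two continuations. The two pasts contribute to $y$ amounts that differ by $o(1)$.

Hence the next changes of both solutions, measured from $\vartheta_j$, lie in $[\Theta^-,\Theta^+]$. Here $\Theta^-$ is the time at which the lower continuation reaches $-0.89$, and $\Theta^+$ is the time at which the upper one reaches $-0.91$. Let $p^\pm$ be their distribution functions. Lemma 4 gives
$$p^-(3L)\le Ce^{CWh}\,\mathbb P(u\text{ changes within }4L\mid\mathcal F_{\vartheta_j}).\tag{8}$$
By Markov's inequality and Lemma 4 again,
$$\mathbb P(\Theta^-\le2L,\ \Theta^+\ge\Theta^-+L)\le\frac1L\int_0^{3L}(p^--p^+)\le\big(CWh+O(\gamma^\infty)\big)\,p^-(3L).\tag{9}$$

When we sum over $j$, each change of $u$ is counted at most six times on the right of (8). Restrict the sum to those $\vartheta_j$ that precede all changes. Then (8) gives (a), and (8) with (9) gives (b).

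The unrestricted sum bounds all separations in (c), except those near which one solution changes twice within time $2L^2$. After a change, a second one that soon requires a bad cell. This has conditional probability $O(\gamma^\infty)$, which proves (c). ∎

## 8. The forgetting law

We prove Theorem 3(i). At time $t_0$ the agent is in the camp $+$ with probability $1-o(1)$. Let $\tau$ be the median time from $t_0$ to her first change. By Lemma 2,
$$e^{c_1W}/4\le\tau\le e^{CW}.$$
We take $c\le c_1/2$ in the theorem, so that $t_0\le\tau$.

Lemma 4 allows us to ignore fields of size $o(\gamma)$. But $K_\gamma$ may put mass of order $\gamma^a$ on lags beyond $\tau$. We must therefore show that $q$ screens these lags. Fix an integer $p\ge20/a$, and set
$$\tau_j=n^{4j}\tau,\qquad\phi_j=\gamma^{ja/2},\qquad 0\le j\le p .$$
Let $t_*$ be the largest time such that
$$q(t,t-s)\le\phi_j\quad\text{whenever }\tau_j\le s\le t<t_*,\ \ 1\le j\le p.\tag{10}$$
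Trivially $t_*\ge\tau_1$.

If $t_*$ is finite, replace $\kappa_t$ by $\kappa_{t_*}$ for $t>t_*$. This does not affect the solution before $t_*$. We work with this equation, and show in Section 8.4 that $t_*=\infty$.

Let $\mu(\ell)$ be the largest mass that $\kappa_t$, or $k_t$ for $t<t_*$, puts on lags above $\ell$. The decay of $K$ and (10) give
$$\mu(\ell)\le C\gamma^{1+a}\big(\log W+\log_+(\tau/\ell)\big)\qquad\text{for }\ell\ge e^{c_1W/4}.\tag{11}$$

Call an equation *nearby* if $0\le\kappa'\le\kappa$ and $\|\kappa'_t-\kappa_t\|_1+|f'_t|\le\gamma^2$ for $t\ge t_0$. This class contains our equation and is invariant under $u\mapsto-u$. Let $\pi(\ell)$ be the supremum of the probability of a change within time $\ell$, over nearby equations started in a camp at a time at least $t_0$.

### 8.1. The kernel becomes stationary

Let $D(\ell)=\sup\|\kappa_t-\kappa_{t'}\|_1$, taken over $t,t'\ge t_0+\ell$. We claim that, for $e^{c_1W/3}\le\ell\le\tau$,
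$$D(\ell)\le C\mu(\ell/W^2)+C\pi(\ell)+O(\gamma^\infty).\tag{12}$$

Put $s=\ell/W$ and take $t,t'\in[t_0+(j+1)s,\,t_*)$ with $j\ge1$. Sample one agent at time $t-s$ and another at time $t'-s$. With probability $1-O(\gamma^\infty)$ each is in a camp. Reflect them if necessary so that both are in the camp $+$, and drive them with the same noise. Reflection does not alter the products that define $q$.

Except with probability $2\pi(s)+O(\gamma^\infty)$, neither agent changes during the following time $s$, and a given time in its second half is quiet. Apply Lemma 5 at scale $s/2$, with
$$h=D(js)+2\mu(\ell/W^2)+O(\gamma^\infty).$$
At such a time it gives $|x-x'|\le2h\,G(\eta)+O(\gamma^\infty)$. By (5), for $v\le s/2$,
$$J_0\,|q(t,t-v)-q(t',t'-v)|\le h/4+C\pi(s)+O(\gamma^\infty).$$
Integrate against $K_\gamma(v)$, add the longer lags, and pass from $k$ to $\kappa$. We obtain
$$D((j+2)s)\le D(js)/4+C\mu(\ell/W^2)+C\pi(s)+O(\gamma^\infty).$$
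About $W/2$ iterations prove (12).

### 8.2. Early changes are rare

Let $\ell_0=\tau W^{-10}$. We show that
$$\pi(\ell_0)\le W^{-4}.\tag{13}$$
A change requires a bad cell, so $\pi(e^{c_1W/2})=O(\gamma^\infty)$. We proceed by doubling $\ell$.

Suppose that $\ell\le\ell_0$ and $\pi(\ell)\le W^{-4}$. Take any two nearby equations, started at any two times after $t_0$. By (11) and (12), they satisfy (7) from elapsed time $\ell/4$ on, with
$$h\le C\gamma^{1+a}\log(\tau/\ell).\tag{14}$$

Divide $[t_0,t_0+\tau/2]$ into intervals of length $3\ell$. One of them contains the agent's first change with probability at most $C\ell/\tau$. At its left endpoint, with probability at least $1/3$, she is in a camp and has not yet changed. So there is a starting time and a state in a camp from which a change within $3\ell$ has probability at most $C\ell/\tau$.

Compare an arbitrary start with this one, using Lemma 6(a). By (14), $e^{CWh}\le(\tau/\ell)^{C\gamma^a}$. Hence
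$$\pi(2\ell)\le\pi(\ell)+(\ell/\tau)^{1/2}.$$
These increments sum to $O(W^{-5})$. The induction therefore continues up to $\ell_0$, which proves (13).

### 8.3. Changes form a Poisson process

Apply Lemma 6(b) with $\ell=\ell_0$, together with (13) and (14). Any two nearby solutions started in a camp can be coupled so that their first waiting times differ by at most $L$, except with probability $C\gamma^a\log W$. In units of $\tau$, all these waiting times thus have the same asymptotic law.

In particular, from any such start, a change occurs within $2\tau$ with probability at least $1/2-o(1)$. It occurs within $\tau/2$ with probability at most $1/2+o(1)$. The rescaled waiting times are therefore tight, and
$$\mathbb E[\text{number of changes within time }s\tau]\le C(1+s).\tag{15}$$

Let $R$ be the survival function of a subsequential limit. At a given time the agent is in a camp with probability $1-o(1)$. Restarting there gives $R(s+s')=R(s)R(s')$ at continuity points, and hence everywhere. Since $1$ is a median, $R(s)=2^{-s}$.

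The convergence is uniform over starts, so successive waiting times converge to independent exponentials. For an agent who is in a camp at a time $t\ge t_0$,
$$\mathbb E[S_{t+s\tau}\mid\mathcal F_t]=4^{-s}S_t+o(1).\tag{16}$$
This is uniform for bounded $s$. It extends uniformly to all $s\ge0$ by conditioning a large fixed multiple of $\tau$ before the final time.

### 8.4. The society screens its past

The error in (16) is too large to recover (10), so we need a finer estimate.

Cut the kernel off at the lag $\ell_*=\tau W^{20}$. Let $u^-\le u^+$ be solutions with this kernel, driven by the same noise, with constant fields $\mp f$, where $0\le f\le\gamma^9$. By (10), both equations are nearby. The cut kernel satisfies
$$\mu(2\tau_j)\le C\gamma^{1+a}\phi_j\log W .\tag{17}$$
Let $P_j$ be the supremum, over starting times after $t_0$ and ordered states, of the probability that a separation meets $[\tau_j/2,\,2\tau_p]$. Time is measured from the start.

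**The first level.** Within time $n\tau$ the lower solution visits the camp $+$, except with probability $O(\gamma^\infty)$. By the ordering, the upper one is then there too. Apply (13), and then Lemma 6(c) with $\ell=\ell_0$, using (15). This gives $P_1\le n^C\gamma^a$.

**The higher levels.** Suppose that a separation meets $[\tau_{j+1}/2,\,2\tau_p]$. There are two cases.

- A separation also meets $[\tau_j/2,\,\tau_{j+1}/4]$. Restarting at time $\tau_{j+1}/4+L$ bounds the probability of this case by $P_jP_1$, up to a negligible term.
- No separation meets that interval. Then Lemma 6(c) applies to the next separation with $\ell=\tau_{j+1}/8$, and (17) bounds $h$.

Therefore
$$P_{j+1}\le P_1P_j+n^C(\gamma^a\phi_j+Wf),\qquad\text{and so}\qquad P_j\le n^C(\gamma^{a/2}\phi_j+Wf).$$

Now start $u^\pm$ from the pasts $\pm1$, with $\eta=\pm W$. At scale $\ell=\tau_j/2$, the time $3\tau_j/4$ is quiet except with probability $P_j+O(\gamma^\infty)$. By symmetry, Lemma 5 and (17), at that time
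$$\mathbb E\,x^+=-\mathbb E\,x^-=\tfrac12\mathbb E(x^+-x^-)\le n^C(\gamma^{a/2}\phi_j+Wf).\tag{18}$$

**Return to the agent.** Let $Z_t$ be the part of her field that comes from the residual signal and from lags above $\ell_*$. She lies between $u^-$ and $u^+$ as long as $|Z|\le f$. We use (18) twice.

First, (10) gives the deterministic bound $|Z_t|\le C\phi_p$. Take $f=C\phi_p$ and $j=p$ in (18). We obtain
$$\big|\mathbb E[x_r\mid\mathcal F_{r-3\tau_p/4}]\big|\le\gamma^8\qquad\text{for }r\ge t_0+\tau_p,\tag{19}$$
provided $|\eta|\le W$ at the conditioning time.

This forces cancellation in $Z_t$. Its weights are deterministic, have total mass at most $C\phi_p$, and are at most $C\phi_p/\ell_*$. Split the past into blocks of length $\tau_p$. Center the contribution of each block by its conditional mean at the start of the preceding block. There are three contributions to bound.

- The even blocks and the odd blocks give two martingales. The squared bounds on their increments sum to at most $C\phi_p^2\tau_p/\ell_*\le\phi_p^2W^{-19}$. By Azuma's inequality, both are at most $\gamma^2\phi_p$ in absolute value, outside a negligible event.
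- By (19), the conditional means total at most $C\gamma^8\phi_p$, apart from the terms due to $|\eta|>W$. By Markov's inequality, those terms exceed $\gamma^2\phi_p$ only on a negligible event.
- Times before $t_0+2\tau_p$ carry weight at most $\phi_pW^{-19}$.

Since $Z$ is Lipschitz in $t$, a union bound shows that $|Z|\le C\gamma^2\phi_p$ throughout any given interval of length $\tau_p$, outside a negligible event.

Now use (18) again, with $f=C\gamma^2\phi_p$. Whenever $t\le t_*$ and $t-3\tau_j/4\ge t_0$,
$$\mathbb E\,\big|\mathbb E[x_t\mid\mathcal F_{t-3\tau_j/4}]\big|\le n^C(\gamma^{a/2}\phi_j+\gamma\phi_p)\le\phi_j/2 .$$
For such $t$, we conclude that $q(t,t-s)\le\phi_j/2$ for all $s\ge3\tau_j/4$. If instead $t-3\tau_j/4<t_0$, then $t<\tau_j$, and no lag as large as $\tau_j$ exists yet.

If $t_*$ were finite, continuity of $q$ would extend (10) beyond it. Hence $t_*=\infty$, and (16) holds for the true equation at all times.

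Finally, by Lemma 3, $x_t=g(\eta_t+\beta m_*S_t)+o(1)$ in mean. Also $S_t=S_{t-W}$ with probability $1-o(1)$. For $s\ge t_0$ and $t\ge s+W$ it follows that
$$m(t)=m_*\,\mathbb E S_t+o(1),\qquad q(t,s)=m_*\,\mathbb E[x_sS_t]+o(1),\qquad\mathbb E[x_sS_s]=m_*+o(1),$$
and the first identity holds for every $t\ge t_0$. With (16), this proves Theorem 3(i), with $\tau_*=\tau/\log4$. ∎

## 9. Conclusions

In the regime studied here, the question of [1] has a two-part answer. News does shape the society irremediably: a population that would have stayed neutral is left divided forever. But with integrable forgetting curves of the stated decay, the camps lose all relation to the news that created them. The overlap computed in [1] is an exponentially long plateau. Its decay is exponential even when individuals forget by a power law or more slowly. The content of the news survives for the non-integrable curves of Theorem 2.

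Theorem 3 takes $N\to\infty$ before $\gamma\to0$, and concerns a single strong campaign. It bounds the late overlap by a quantity that vanishes with $\gamma$. Exact decay at fixed $\gamma$ is proved only for the exponential curve. We have not identified the constant in the exponent of the lifetime, and Theorem 3 does not cover campaigns longer than $e^{c/\gamma}$.

## Appendix A. Proof of Lemma 2

**Bad cells.** Choose a finite $c\varepsilon$-net of values $v$. In a bad cell, one of finitely many signed averages deviates by at least $\varepsilon/2$. Fix such a choice in each of the $j$ cells, and add the corresponding centered integrals.

The sum is $C\sqrt{jW}$-Lipschitz in the noise. Its mean is $O(\log W)$, which accounts for the initial value of $\eta$. It exceeds $j\varepsilon^2W/2$ with probability at most $e^{-cjW}$. There are at most $C^j$ choices, so the bound follows.

**Averaging.** On a cell, $y$ varies by at most $C\varepsilon$. The kernel $K_\gamma$ has total variation $O(\gamma)$. So for any clean interval $U$ before time $t$,
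$$\Big|\int_UK_\gamma(t-r)\,[g(u_r)-F(\beta y_r)]\,dr\Big|\le C\varepsilon,\tag{A.1}$$
with $C$ independent of $\varepsilon$. The same holds for $g'$ and $F'$. Admissibility lets us replace $\beta K_\gamma$ by $\kappa_t$. The same averaging, with (5) and $\|\bar\kappa-K_\gamma\|_1=O(\gamma)$, gives (6).

**(a)** Take the sign $+$. For $t'\ge t$ we have $1-y_{t'}=\int K_\gamma(t'-r)(1-x_r)\,dr$. Since $K$ decreases, the times $r<t$ contribute at most $0.15$. Once $t'\ge t+MW$, they contribute at most $2T(M)$. The later times contribute at most $0.003+C\varepsilon$, as long as $H\ge J_0/2$. Since $y\ge0.8$ implies $H\ge3J_0/4$, continuity proves (a).

**(b)** Suppose that the claim fails along a sequence with $M\to\infty$ and $\varepsilon\to0$. Rescale time by $W$. By Arzelà–Ascoli and (A.1), we obtain a bounded solution on $\mathbb R$ of
$$y=K*z,\qquad z=F(\beta y),$$
with $|y(0)|\ge y_0$, and with $|y|\le0.9$ at positive times. The bounded function
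$$V(t)=\int_0^{y(t)}F(\beta v)\,dv-\tfrac12(K*z^2)(t)$$
satisfies
$$V'(t)=\tfrac12\int_0^\infty|K'(s)|\,\big(z(t)-z(t-s)\big)^2ds .$$
It follows that $y$ converges to an equilibrium at each of $\pm\infty$. The equilibria are $0$, where $V=0$, and $\pm m_*$, where $V>0$.

A nonconstant solution has $V(+\infty)>V(-\infty)\ge0$, so it tends to $\pm m_*$. A constant one equals $\pm m_*$, since $|y(0)|\ge y_0$. Both alternatives contradict $|y|\le0.9$.

**(c)** By (b), it suffices to exclude clean intervals of length $W^4/3$ on which $|y|<y_0$. Add a constant drift from the start of such an interval, and let $\rho\ge0$ be the derivative of $u$ with respect to that drift. With time measured from the start,
$$\rho_t=1-e^{-t}+\int_0^t\kappa(t,r)\,g'(u_r)\,\rho_r\,dr .$$
On the interval, (A.1) shows that $\int\kappa g'(u)$ over the last time $MW$ is at least $2$. So $\rho\ge e^{cW^3}$ at its end.

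On the other hand, the Cameron–Martin formula gives
$$\mathbb E[g'(u_r)\rho_r]=\sigma^{-1}\,\mathbb E[x_r(B_r-B_0)]\le\sqrt r/\sigma .$$
Hence $\mathbb E\rho\le CW^2$ at the end of the interval. Markov's inequality and a union bound over starting cells prove (c).

**(d)** Add the drift $\pm4J_0$ for a time $MW$. After time 1 the total field has the desired sign and size at least $J_0/2$. As in (a), the camp is then reached with probability at least $1/2$. The change of measure has relative entropy $O(W)$, so the original probability is at least $e^{-CW}$. ∎

## Appendix B. Proof of Lemma 4

Cancelling the field $d$ by a change of measure over the whole window would cost $d^2L$, which is far too much. We instead absorb the field by displacing the path, and change the measure only during a short time.

**Three kinds of time.** For a time $s$, let $s'$ be the start of the cell that precedes the cell of $s$. Consider the window $[s'-MW,s']$.

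- The time $s$ is *stable* if the window lies after time 1, is clean, and has $|y|\ge0.8$ throughout.
- It is *unstable* if the same holds with $|y|\le y_0$.
- Otherwise it is *transitional*.

The kind of $s$ is known at time $s-1$. By Lemma 2(a) and (b), a maximal clean interval consists of an unstable part, a stable part, and at most $CW$ other time. So the total transitional time up to $t+1$ is at most $CW(1+N_b)$, where $N_b$ counts the bad cells.

**Displacing the path.** Let $\varphi_s=2$ if $s\le1$ or $|y_s|\ge1/2$, and let $\varphi_s=-2$ otherwise. Put $\tilde u=u+d\varphi$ after the starting time. This path solves (4) with the extra field
$$e_s=d\varphi_s-\int_0^s\kappa(s,r)\,[g(\tilde u_r)-g(u_r)]\,dr .$$
Always $|e_s|\le Cd$. Times outside the window contribute at most $Cd(T(M)+\varepsilon)\le d/2$ to the integral.

At a stable time, $\varphi=2$ at $s$ and on the window, and the window contributes at most $0.2d$ by (6). At an unstable time, $\varphi=-2$ at $s$ and on the window, and the window contributes at most $-4d$ by (A.1) and the choice of $y_0$. For $s\le1$ the whole integral is $O(\gamma d)$. In all three cases $e_s\ge d$.

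**Changing the measure.** For $s\le t$, let $\theta_s=C_2d$ if $[s,s+1]$ contains a transitional time, and let $\theta_s=0$ otherwise. This process is adapted. Let $\hat u$ solve the equation with the extra field $d$, driven by $\hat B=B-\int\theta$.

For $C_2$ large, the resulting decrease in $\eta$ is at least $d-e_s$ at every transitional time $s\ge1$. So $\tilde u$ is a supersolution, and
$$\hat u\le\tilde u\le u+2d .$$
On the event $E=\{\Theta^-\le t\}$, the solution $\hat u$ therefore reaches $y\le-0.85$ by time $t$.

Put $X=\int\theta\,dB$ and $Y=\int\theta^2ds$. The process $\hat B$ is a Brownian motion under $d\hat{\mathbb P}=e^{X-Y/2}d\mathbb P$. It remains to bound $\hat{\mathbb P}(E)$ from below.

By Lemma 2, $\mathbb P(E)\ge e^{-CW}$ and $\mathbb P(N_b\ge j)\le e^{-c_1jW/2}$. Hence $\mathbb E[N_b\mid E]\le C$, and so $\mathbb E[Y\mid E]\le Cd^2W$. Now apply Jensen's inequality on $E$ to the bound $\mathbb E\,e^{-X/d-Y/2d^2}\le1$. This gives
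$$\mathbb E[X\mid E]\ge-d\log\frac1{\mathbb P(E)}-\frac{\mathbb E[Y\mid E]}{2d}\ge-CWd .$$
A second use of Jensen's inequality gives $\hat{\mathbb P}(E)\ge e^{-CWd}\,\mathbb P(E)$.

Thus the solution with the extra field reaches $y\le-0.85$ by time $t$ with probability at least $e^{-CWd}\,\mathbb P(E)$. By Lemma 2(a), it then reaches $-0.91$ within a further time $MW$, with conditional probability $1-O(\gamma^\infty)$. ∎
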